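# A quadratic exponent for the multi-period renewal equipment problem with small profits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Multi-Period Renewal equipment problem (MPR), $n$ items may be replaced over $m$ periods, and unspent budget remains available later. Cao, Jouglet and Nace solve it by a dynamic program whose running time has exponent $m$ in the total budget. For the ordinary knapsack problem, such a program has a counterpart with the same exponent in the largest profit $p_{\max}$. We show that this symmetry fails for MPR under the Exponential Time Hypothesis (ETH). There is a $\delta>0$ such that, for every fixed $m\ge3$ and up to factors polynomial in the input length, MPR can neither be solved in time $p_{\max}^{\delta m^2}$ nor be approximated within $1-\varepsilon$ in time $(1/\varepsilon)^{\delta m^2}$, where $\varepsilon$ is part of the input. This holds even when profits decrease linearly over time. The same bounds apply to unsplittable flow on a path with $m$ edges, so the quadratic exponent of the approximation scheme of Doron-Arad, Grandoni and Kulik is optimal under ETH, up to a constant factor. Without any hypothesis, our construction gives instances with $p_{\max}^{\Omega(m^2)}$ non-dominated states. Finally, an exact method shows that our exponent for MPR is within a factor $O(\log(nm))$ of the best possible.

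**Keywords:** knapsack, multi-period, complexity, approximation schemes, unsplittable flow

## 1. Introduction

The *Knapsack Problem* (KP) asks for a most profitable set of items whose total weight fits a given capacity. It has two classical dynamic programs. The first is indexed by weights, and its running time is linear in the capacity. The second is indexed by profits, and its running time is linear in the largest profit $p_{\max}$. Rounding profits does not affect feasibility, so the second program leads to a fully polynomial approximation scheme [2].

The **Multi-Period Renewal equipment problem** (MPR) of Cao, Jouglet and Nace [1] extends KP to $m$ periods, with a budget that accumulates over time. These authors extend the first dynamic program and obtain the running time $O(nmB_m^m)$, where $B_m$ is the total budget. We ask whether their result can be strengthened so that, as for KP, the profits take the place of the budget with an exponent that is still linear in $m$.

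Under the Exponential Time Hypothesis (ETH), it cannot. The exponent of $p_{\max}$ in an exact algorithm must be $\Omega(m^2)$, and so must the exponent of $1/\varepsilon$ in an approximation scheme. To our knowledge, all earlier lower bounds on these exponents were at most linear in $m$. The new bound also holds for unsplittable flow on a short path, where it matches a known algorithm.

Section 2 fixes the model and the hypothesis, and Section 3 discusses earlier work. Section 4 contains the reduction and its consequences. Section 5 gives an exact method which shows that little room is left above the lower bound.

## 2. From the renewal model to a question about profits

Following [1], we write $N=\{1,\dots,n\}$ for the items and $M=\{1,\dots,m\}$ for the periods. The data are non-negative integers written in binary:

- $w_i$ is the *weight*, or replacement cost, of item $i$;
- $p_{i,j}$ is the *profit* of item $i$ in period $j$, and $p_{\max}=\max_{i,j}p_{i,j}$;
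- $B_j$ is the *capacity*, or budget accumulated up to period $j$, with $B_1\le\dots\le B_m$.

An *assignment* is a map $\sigma:N\to\{1,\dots,m+1\}$. The value $m+1$ means that the item is not replaced, and $p_{i,m+1}=0$. The problem is

$$
\max\ \sum_{i\in N}p_{i,\sigma(i)}\qquad\text{subject to}\qquad \sum_{i:\,\sigma(i)\le j}w_i\le B_j\quad\forall j\in M .
$$

The left-hand side of the $j$-th constraint is the *load* at period $j$. We write $|I|$ for the length of an instance $I$.

An instance is *linear* if $p_{i,j}=(m+1-j)\,\varphi(i)$ for some positive integers $\varphi(i)$. This profile is used in the strong *NP*-hardness proof of [1], and it also occurs in the test instances of type 4 considered there. All our lower bounds for MPR hold for linear instances.

ETH states that, for some $c>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{cv})$. We need only the following known consequence of the sparsification lemma [3] and the standard reduction from 3-SAT to Subset Sum (see [4]):

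> Under ETH there is a $\delta_0>0$ such that Subset Sum with $\nu$ numbers cannot be solved in time $2^{\delta_0\nu}|I|^{O(1)}$.

## 3. Literature review and links with unsplittable flow

Faenza, Segev and Zhang [5] study MPR under the name *generalized incremental knapsack*. They give a $(1/2-\varepsilon)$-approximation and a quasi-polynomial approximation scheme. Linear instances form the *time-invariant incremental knapsack problem* [6], which has a polynomial-time approximation scheme [7]. Such schemes also exist when each profit is the product of an item factor and a period factor, first for fixed $m$ [8] and then for arbitrary $m$ [9]. These results treat $\varepsilon$ as a constant, whereas we fix $m$ and let $\varepsilon$ tend to zero. When each item is profitable in one period only (the case $P^2$ of [1]), there is a fully polynomial scheme for arbitrary $m$ [10].

The strongest lower bound on the exponent that we know of comes from Bringmann, Dürr and Węgrzycki [11]. They prove that, under ETH, partitioning $n$ numbers into $k$ sets of sum $T$ cannot be done in time $2^{o(n)}T^{o(k)}$. The reduction of [1] turns this problem into a linear instance with $m=k$, $\varphi(i)=w_i$ and $B_j=jT$. Hence the exponents of $B_m$ and of $p_{\max}$ are both $\Omega(m)$. A reduction whose weights are polynomial in $n$ and $p_{\max}$ cannot give more, because the dynamic program of [1] applies to its output.

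In *Unsplittable Flow on a Path* (UFP), we are given a path with $m$ capacitated edges and $n$ tasks, each with a subpath, a demand and a profit. We seek a most profitable set of tasks that respects all capacities. Doron-Arad, Grandoni and Kulik [12, Theorem 1.5] compute a $(1-\varepsilon)$-approximation in time

$$
O\!\left(n^3/\varepsilon+(1/\varepsilon)^{O(m^2)}\,m^3\log n\right) \tag{1}
$$

by guessing the profit collected on each subpath. They also exclude time $f(m)(|I|/\varepsilon)^{O(1)}$ unless FPT = W[1]. Their reduction encodes a choice of $k$ numbers with $O(k)$ edges, so it leaves a gap between a linear and a quadratic exponent. We close this gap in Section 4.5.

Several of our tools are borrowed. The use of linear profits to make all capacity constraints tight comes from [1]. Packing several equations into the digits of one number, and testing equalities through a sum of squares, are standard. Pairs of items shared between two bins appear in [11]. The idea that line sums in several directions constrain the moments of an array is familiar from tomography. The new ingredient is an induction, based on Proposition 2, in which tight constraints force further constraints to be tight.

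## 4. Complexity

### 4.1. The reduction

We consider two decision problems.

**The linear MPR decision problem.**

*Instance.* A linear instance of MPR and an integer $V$.

*Question.* Is there a feasible assignment of profit at least $V$?

**The Subset Sum decision problem.**

*Instance.* Non-negative integers $a_1,\dots,a_\nu$ of sum $A$, and an integer $T$ with $0\le T\le A$.

*Question.* Does some subset of these numbers have sum $T$?

**Theorem 1.** *Let $m\ge3$ and $q=\lfloor (m+1)/4\rfloor$. Given a Subset Sum instance with $\nu$ numbers, let $\ell=\lceil\nu/q^2\rceil$. In time polynomial in $m$ and in the length of this instance, one can build an equivalent instance of the linear MPR decision problem with $m$ periods and*

$$
n=6q^2\ell,\qquad p_{\max}\le 2^{20\ell}\,(nm)^{O(1)} .
$$

The proof occupies Sections 4.2 and 4.3. We split the $\nu$ binary decisions into $q^2$ blocks of $\ell$ bits and store three copies of each block on a triangle of periods. The difficulty is to force the copies to agree. The profit threshold supplies only $m$ equations between short numbers, which is far too few. We therefore place further conditions in the low-order digits of the weights. These conditions are only inequalities, but we show that they become equations one after another.

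### 4.2. Construction of the instance

Let $G=\{0,\dots,q-1\}^2$. After padding with zeros, we index the Subset Sum numbers as $a_\beta$, where $\beta=(g,h)$, $g\in G$ and $0\le h<\ell$. With $g=(x,y)$ we associate the periods

$$
\tau_1(g)=1+x,\qquad \tau_2(g)=q+1+y,\qquad \tau_3(g)=2q+1+x+y .
$$

The ranges of these maps are $\{1,\dots,q\}$, $\{q+1,\dots,2q\}$ and $\{2q+1,\dots,4q-1\}$. They are disjoint and contained in $M$. The index $k$ of $\tau_k$ is read modulo 3.

**Items.** For each $\beta=(g,h)$ and $k\in\{1,2,3\}$ there is a *main item* $(\beta,k)$ and a *twin* of it. The periods $\tau_k(g)$ and $\tau_{k+1}(g)$ are called the *dates* of both items. We denote the dates of item $i$ by $s_i<t_i$. They are not constraints of the instance. An assignment that happens to put every item at one of its dates is called *regular*.

Each 0–1 vector $\xi=(\xi_\beta)$ defines a regular assignment $\sigma^\xi$. It places the main items as in the table below, and each twin at the date not used by its main item.

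| | $(\beta,1)$ | $(\beta,2)$ | $(\beta,3)$ |
|---|---|---|---|
| $\xi_\beta=0$ | $\tau_1(g)$ | $\tau_2(g)$ | $\tau_3(g)$ |
| $\xi_\beta=1$ | $\tau_2(g)$ | $\tau_3(g)$ | $\tau_1(g)$ |

**Balance.** We compare every assignment $\sigma$ with $\sigma^0$, the assignment given by $\xi=0$. For $r:N\to\mathbb Q$ and $1\le j\le m+1$, put

$$
\Delta_r(j)=\sum_{\sigma(i)=j}r(i)-\sum_{\sigma^0(i)=j}r(i),\qquad E_r(j)=\sum_{t\le j}\Delta_r(t).
$$

Then $|E_r(j)|\le\sum_i|r(i)|$, $E_r(m+1)=0$, and

$$
\sum_{j\in M}E_r(j)=\sum_{j\in M}(m+1-j)\,\Delta_r(j). \tag{2}
$$

We say that $\sigma$ *balances* $r$ if all the $E_r(j)$ vanish, or equivalently if all the $\Delta_r(j)$ vanish. The functions balanced by $\sigma$ form a vector space.

We use three kinds of functions on the items.

- The *date functions* $\gamma_0,\dots,\gamma_4$ are defined by the polynomial identity
$$(\zeta+s_i)^2(\zeta+t_i)^2=\sum_{e=0}^4\gamma_e(i)\,\zeta^e .$$
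Their values are integers in $[1,(m+1)^4]$.
- For a polynomial $f(x,y)$, the *moment function* $r_f$ has value $2^hf(g)$ on each main item $((g,h),k)$, and value $0$ on twins.
- The function $r^*$ has value $-a_\beta$ on the main item $(\beta,1)$, value $a_\beta$ on the main item $(\beta,2)$, and value $0$ elsewhere.

**Profits.** Let $\gamma_5,\dots,\gamma_{19}$ be the moment functions of the 15 monomials in $x,y$ of degree at most 4. Set

$$
K_0=1+n2^\ell(m+1)^4,\qquad \varphi=\sum_{e=0}^{19}K_0^{\,e}\gamma_e,\qquad p_{i,j}=(m+1-j)\,\varphi(i).
$$

Each $\gamma_e$ is non-negative and satisfies $\sum_i\gamma_e(i)<K_0$. Hence $1\le\varphi(i)<K_0^{20}$, which gives the announced bound on $p_{\max}$. The threshold $V$ is the profit of $\sigma^0$. By (2), the profit of any assignment is

$$
V+\sum_{j\in M}E_\varphi(j). \tag{3}
$$

**Weights and capacities.** Let $f_1,\dots,f_L$ be the monomials of degrees $5,\dots,q-1$, listed by non-decreasing degree. If $q\le5$, then $L=0$. Put $\rho_0=\varphi$ and $\rho_e=r_{f_e}$ for $1\le e\le L$, and set

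$$
K=3A+1+\sum_{e=0}^L\sum_{i\in N}\rho_e(i),\qquad w_i=\sum_{e=0}^{L}K^{L+1-e}\rho_e(i)+r^*(i),
$$

$$
B_j=\sum_{\sigma^0(i)\le j}w_i+\theta_j,\qquad 
\theta_j=\begin{cases}T& j=q,\\ -T& j=2q,\\ A&\text{otherwise.}\end{cases}
$$

Every weight is at least $K-A>2A$. The assignment $\sigma^0$ places an item in each period up to $4q-1$, and $\theta_j=A$ from that period on. So the capacities are positive and non-decreasing.

We have $L\le q^2$, and $\rho_e(i)\le2^\ell q^q$ for $e\ge1$. All numbers therefore have polynomial length, and the construction takes polynomial time.

We shall use the following elementary fact. If $c_0,\dots,c_R$ are integers of absolute value less than an integer $H$, then $\sum_eH^{R-e}c_e$ has the sign of the first non-zero $c_e$. With $H=K_0$ and with $H=K$, this gives two properties.

**(A)** An assignment balances $\varphi$ if and only if it balances $\gamma_0,\dots,\gamma_{19}$.

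**(B)** An assignment satisfies the capacity constraint of period $j$ if and only if the sequence

$$
E_{\rho_0}(j),\ E_{\rho_1}(j),\ \dots,\ E_{\rho_L}(j),\ E_{r^*}(j)-\theta_j
$$

is zero or has a negative first non-zero term.

For (B), note that the last term has absolute value at most $3A<K$.

### 4.3. Equivalence of the two instances

We first compute $\Delta$ and $E$ for a regular assignment. Let $\xi_{\beta,k}=0$ if the main item $(\beta,k)$ is at $\tau_k(g)$, and $\xi_{\beta,k}=1$ if it is at $\tau_{k+1}(g)$. Define functions on $G$ by

$$
X_k(g)=\sum_{h=0}^{\ell-1}2^h\,\xi_{(g,h),k},\qquad D_k=X_{k-1}-X_k .
$$

The numbers $X_1(g),X_2(g),X_3(g)$ are the three copies of block $g$. Their differences satisfy

$$
D_1+D_2+D_3=0. \tag{4}
$$

Period $\tau_k(g)$ receives $1-\xi_{\beta,k}+\xi_{\beta,k-1}$ of the three main items of $\beta=(g,h)$, against exactly one under $\sigma^0$. Therefore

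$$
\Delta_{r_f}(j)=\sum_{g:\,\tau_k(g)=j}f(g)\,D_k(g)\qquad\text{for $j$ in the range of }\tau_k, \tag{5}
$$

and $\Delta_{r_f}(j)=0$ for $j\ge4q$. Writing $[\,\cdot\,]$ for an indicator, we also have

$$
E_{r^*}(j)=\sum_{\beta=(g,h)}a_\beta\Big(\xi_{\beta,1}\,[\tau_1(g)\le j<\tau_2(g)]-\xi_{\beta,2}\,[\tau_2(g)\le j<\tau_3(g)]\Big). \tag{6}
$$

In particular $E_{r^*}(j)\le A$ for all $j$, and

$$
E_{r^*}(q)=\sum_\beta a_\beta\,\xi_{\beta,1},\qquad E_{r^*}(2q)=-\sum_\beta a_\beta\,\xi_{\beta,2}. \tag{7}
$$

**Proposition 1.** *Every $\sigma^\xi$ balances $\rho_0,\dots,\rho_L$ and has profit $V$. It is feasible if $\sum_\beta a_\beta\xi_\beta=T$.*

*Proof.* A main item and its twin have the same date functions, and $\sigma^\xi$ is obtained from $\sigma^0$ by exchanging some such pairs. So the date functions are balanced. Moreover $\xi_{\beta,k}=\xi_\beta$ for all $k$. Hence $D_1=D_2=D_3=0$, and every moment function is balanced by (5). It follows that $\rho_0,\dots,\rho_L$ are balanced, and the profit is $V$ by (3).

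If $\sum_\beta a_\beta\xi_\beta=T$, then (6) and (7) give $E_{r^*}(j)\le\theta_j$ for all $j\in M$. Feasibility follows from (B). □

Call a regular assignment *$d$-balanced* if it balances $r_f$ for every polynomial $f$ of degree at most $d$. Write $\langle f,D\rangle=\sum_{g\in G}f(g)D(g)$. By (5), being $d$-balanced is a condition on sums along the lines of $G$. The next proposition shows that sums over the whole of $G$ then vanish for two more degrees.

**Proposition 2.** *Let $d\ge4$. If a regular assignment is $d$-balanced, then $\langle f,D_k\rangle=0$ for each $k$ and every polynomial $f$ of degree at most $d+2$.*

*Proof.* Let $\lambda_1=x$, $\lambda_2=y$ and $\lambda_3=-x-y$. The form $\lambda_k$ is constant on each set $\{g:\tau_k(g)=j\}$. The sums (5) vanish when $\deg f\le d$. Adding them over $j$, with coefficients $1$ or $\lambda_k^2$, gives

$$
\langle f,D_k\rangle=0\quad\text{and}\quad\langle\lambda_k^2f,D_k\rangle=0\qquad\text{whenever }\deg f\le d. \tag{8}
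$$

Fix $k$ and put $u=\lambda_k$ and $v=\lambda_{k+1}$, so that $\lambda_{k+2}=-(u+v)$. A polynomial $F$ of degree at most $d+2$ satisfies $\langle F,D_k\rangle=0$ in each of the following cases.

1. $F$ is divisible by $u^2$. This is (8).
2. $F$ is divisible by $v^2(u+v)^2$. Indeed, (8) gives $\langle F,D_{k+1}\rangle=\langle F,D_{k+2}\rangle=0$, and we conclude by (4).

Every polynomial in $x,y$ is a polynomial of the same degree in $u,v$. In view of (8) and case 1, it remains to treat $uv^{d'-1}$ and $v^{d'}$ for $d'\in\{d+1,d+2\}$. We have the identities

$$
\begin{aligned}
uv^4&=v^2(u+v)^2\,u-u^2\,(uv^2+2v^3),\\
v^5&=v^2(u+v)^2\,(v-2u)+u^2\,(2uv^2+3v^3).
\end{aligned}
$$

Since $d'\ge5$, we may multiply them by $v^{d'-5}$. This expresses both remaining monomials as combinations of polynomials covered by cases 1 and 2. □

**Proposition 3.** *Let $\sigma$ be a feasible assignment of profit at least $V$. Then $\sigma$ is regular and balances $\rho_0,\dots,\rho_L$. Moreover $\xi_{\beta,1}=\xi_{\beta,2}$ for all $\beta$, and $\sum_\beta a_\beta\xi_{\beta,1}=T$.*

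*Proof.* By (B), $E_\varphi(j)\le0$ for every $j\in M$. By (3), these numbers have a non-negative sum. So $\sigma$ balances $\rho_0=\varphi$, and by (A) it balances $\gamma_0,\dots,\gamma_{19}$.

For each $j\le m+1$,

$$
\sum_{\sigma(i)=j}(j-s_i)^2(j-t_i)^2=\sum_{e=0}^4(-j)^e\sum_{\sigma(i)=j}\gamma_e(i).
$$

The right-hand side has the same value as for $\sigma^0$, namely zero. Hence every item is at one of its dates. Thus $\sigma$ is regular, and it is 4-balanced.

We now show by induction on $e$ that $\sigma$ balances $\rho_e$. Let $1\le e\le L$ and suppose that $\sigma$ balances $\rho_0,\dots,\rho_{e-1}$. Write $\deg f_e=d+1$, where $d\ge4$. The moment functions of all monomials of smaller degree are already balanced, so $\sigma$ is $d$-balanced. By (B),

$$
E_{\rho_e}(j)\le0\qquad\forall j\in M .
$$

On the other hand, (2) and (5) give

$$
\sum_{j\in M}E_{\rho_e}(j)=\sum_{k=1}^3\big\langle(m+1-\tau_k)\,f_e,\ D_k\big\rangle .
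$$

Each $\tau_k$ is an affine function of $(x,y)$, so $(m+1-\tau_k)f_e$ has degree $d+2$. By Proposition 2 the sum is zero. Every $E_{\rho_e}(j)$ therefore vanishes, which completes the induction.

It follows that $\sigma$ is $(q-1)$-balanced. Fix $(x_0,y_0)\in G$. Let $f$ be the polynomial in $x$ of degree at most $q-1$ that equals 1 at $x_0$ and 0 at the other points of $\{0,\dots,q-1\}$. Equation (5), with $k=2$ and $j=q+1+y_0$, gives $D_2(x_0,y_0)=0$. Hence $X_1=X_2$. By uniqueness of binary expansions, $\xi_{\beta,1}=\xi_{\beta,2}$ for every $\beta$.

Finally, (B) now yields $E_{r^*}(q)\le T$ and $E_{r^*}(2q)\le-T$. By (7), these two inequalities say that $\sum_\beta a_\beta\xi_{\beta,1}=T$. □

If the answer to the Subset Sum instance is *yes*, Proposition 1 provides a feasible assignment of profit $V$. Conversely, Proposition 3 extracts a subset of sum $T$ from any feasible assignment of profit at least $V$. This proves Theorem 1. □

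### 4.4. Complexity of MPR

**Theorem 2.** *Assume ETH. There is a $\delta>0$ such that, for every fixed $m\ge3$, linear MPR with $m$ periods has*

1. *no exact algorithm running in time $2^{\delta n}\,p_{\max}^{\delta m^2}\,|I|^{O(1)}$;*
2. *no algorithm that, given $\varepsilon\in(0,1)$, returns a $(1-\varepsilon)$-approximate solution in time $2^{\delta n}\,(1/\varepsilon)^{\delta m^2}\,|I|^{O(1)}$.*

*In both statements the factor $|I|^{O(1)}$, including its exponent, may depend on $m$.*

*Proof.* Take $\delta=\delta_0/726$. Fix $m$ and apply Theorem 1 to a Subset Sum instance with $\nu$ numbers. Since $m\le6q$, we have $m^2\ell\le36q^2\ell=6n$. Also $n\le6\nu+6q^2$. Up to factors polynomial in $\nu$,

$$
2^{\delta n}(2np_{\max})^{\delta m^2}\ \le\ 2^{\delta n+20\delta m^2\ell}\ \le\ 2^{121\delta n}\ \le\ 2^{\delta_0\nu}.
$$

An algorithm as in statement 1 would therefore contradict ETH.

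For statement 2, take $\varepsilon=1/(2np_{\max})$. Profits are integers and the optimum is at most $np_{\max}$, so a $(1-\varepsilon)$-approximate solution is optimal. The same estimate applies. □

The reduction also applies when $m$ grows and the profits stay polynomial.

**Theorem 3.** *Assume ETH. There is a constant $C$ such that linear instances with $n\le m^C$ and $p_{\max}\le m^C$ cannot be solved in time $2^{o(m^2\log m)}|I|^{O(1)}$.*

*Proof.* Given $\nu$, let $q\ge2$ be the least integer with $q^2\log_2q\ge\nu$, and apply Theorem 1 with $m=4q-1$. Then $\ell\le\lceil\log_2q\rceil$, so $n$ and $p_{\max}$ are bounded by a fixed power of $m$. Moreover $m^2\log m=O(\nu)$. Such an algorithm would thus solve Subset Sum in time $2^{o(\nu)}|I|^{O(1)}$. □

By comparison, when $n$ and the *weights* are polynomial in $m$, the dynamic program of [1] runs in time $2^{O(m\log m)}|I|^{O(1)}$.

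### 4.5. Complexity of unsplittable flow on a short path

**Theorem 4.** *Under ETH, both statements of Theorem 2 hold for UFP with $m$ edges, $n$ tasks and largest profit $p_{\max}$. In particular, the exponent $O(m^2)$ in (1) cannot be replaced by $o(m^2)$.*

*Proof.* Start from the instance of Section 4.2 and number the edges $1,\dots,m$. Item $i$ becomes a task on the edges $s_i,\dots,t_i-1$, with demand $w_i$ and profit $(t_i-s_i)\varphi(i)\le p_{i,1}$. Edge $j$ has capacity

$$
B_j-\sum_{i:\,t_i\le j}w_i\ =\ \theta_j+\sum_{i:\,\sigma^0(i)\le j<t_i}w_i .
$$

This number is non-negative. Indeed $\theta_j\ge0$ unless $j=2q$, and for $j=2q$ the last sum includes a main item $(\beta,2)$, whose weight exceeds $T$.

Let selecting task $i$ mean $\sigma(i)=s_i$, and let rejecting it mean $\sigma(i)=t_i$. This is a bijection between feasible sets of tasks and feasible regular assignments. It shifts the profit by the constant $\sum_ip_{i,t_i}$.

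By Propositions 1 and 3, the UFP optimum is at least $V-\sum_ip_{i,t_i}$ exactly when the answer to the Subset Sum instance is *yes*. The estimates in the proof of Theorem 2 apply unchanged. □

### 4.6. The number of non-dominated states

The *state* of a feasible assignment consists of its profit and its $m$ loads. A state is *dominated* if a different state has at least the same profit and no larger load in any period. Dynamic programming in the style of Nemhauser and Ullmann [13] keeps all non-dominated states. For KP there are at most $np_{\max}+1$ of them. The following bound needs no complexity assumption.

**Proposition 4.** *Fix $m\ge3$ and let $q=\lfloor(m+1)/4\rfloor$. There is a sequence of linear instances with $m$ periods and $p_{\max}\to\infty$ that have at least $p_{\max}^{\,q^2/20-o(1)}$ non-dominated states.*

*Proof.* Use the construction of Section 4.2 with $q^2\ell$ distinct powers of two as the numbers $a_\beta$, but set $\theta_j=A$ for all $j$. The weights and profits do not depend on a target. By Proposition 1 and (6), every $\sigma^\xi$ is feasible. By (7), these assignments have pairwise different loads at period $q$.

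Suppose that $\sigma$ has profit at least $V$ and loads at most those of $\sigma^\xi$. Then $\sigma$ is also feasible for the capacities built from the target $T=\sum_\beta a_\beta\xi_\beta$. By Proposition 3 it is regular and balances $\rho_0,\dots,\rho_L$. Since subset sums are distinct, it also satisfies $\xi_{\beta,1}=\xi_{\beta,2}=\xi_\beta$ for all $\beta$. By (3) and (6), it has the same state as $\sigma^\xi$.

There are thus at least $2^{q^2\ell}$ non-dominated states, while $\ell\le\log_2p_{\max}\le(20+o(1))\,\ell$ as $\ell\to\infty$. □

## 5. An exact method for MPR with small profits

The enumeration behind (1) does not apply directly to MPR, since an item may have more than two useful dates. We give a simple substitute, to show how close Theorems 2 and 3 are to the truth. Assume $n\ge2$ and $p_{\max}\ge1$.

To break ties, put $\tilde w_i=2^nw_i+2^{i-1}$. Different sets of items have different $\tilde w$-weights, and $\tilde w(S)<\tilde w(S')$ implies $w(S)\le w(S')$. For $1\le s<t\le m+1$, let

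$$
\pi_{s,t}(S)=\sum_{i\in S}(p_{i,s}-p_{i,t}).
$$

An assignment $\sigma$ of some of the items is *stable* if, for all $s<t$, the set $\sigma^{-1}(s)$ has the least $\tilde w$-weight among the subsets of $\sigma^{-1}(\{s,t\})$ with the same value of $\pi_{s,t}$.

**Algorithm 1: Enumeration of stable assignments**

1. Let $\mathcal F_0$ contain only the empty assignment.
2. For $i=1,\dots,n$, extend each member of $\mathcal F_{i-1}$ to item $i$ in all $m+1$ ways. Let $\mathcal F_i$ be the set of stable extensions.
3. Return the most profitable feasible member of $\mathcal F_n$.

The analysis uses Natarajan's lemma ([14], see also [15, Lemma 29.4]). Let $\mathcal F$ be a family of maps from a set of at most $n$ elements to a set of $k$ elements. A subset $J$ of the domain is *shattered* if two distinct values can be chosen for each element of $J$ so that all $2^{|J|}$ resulting maps are restrictions of members of $\mathcal F$. The lemma states that $|\mathcal F|\le(nk^2)^d$ if no shattered set has more than $d$ elements.

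**Theorem 5.** *Algorithm 1 solves MPR in time $(np_{\max})^{O(m^2\log(nm))}\,|I|^{O(1)}$.*

*Proof.* Every restriction of a stable assignment is stable. Indeed, a lighter set for the restriction would give a lighter set for the whole assignment, once the omitted items of period $s$ are added. Hence $\mathcal F_i$ consists of all stable assignments of $\{1,\dots,i\}$.

Among optimal assignments, choose $\sigma$ minimizing $\sum_i(m+1-\sigma(i))\tilde w_i$. Suppose that a set $S$ violates stability for some $s<t$. Put $S$ in period $s$ and the rest of $\sigma^{-1}(\{s,t\})$ in period $t$. The profit is unchanged, no load increases, and the minimized sum decreases. This is a contradiction, so $\sigma\in\mathcal F_n$ and the algorithm is correct.

Now let $J$ be shattered by $\mathcal F_i$, and let $J_{s,t}$ consist of the items of $J$ whose two chosen values are $s<t$. Every map $J_{s,t}\to\{s,t\}$ is stable. If two subsets of $J_{s,t}$ had the same value of $\pi_{s,t}$, the map sending exactly the heavier one to $s$ would not be stable. Consequently $2^{|J_{s,t}|}\le2np_{\max}+1$, and

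$$
|J|\le\binom{m+1}{2}\log_2(2np_{\max}+1).
$$

Natarajan's lemma gives $|\mathcal F_i|\le(np_{\max})^{O(m^2\log(nm))}$.

Finally, stability is tested by one profit-indexed knapsack program for each pair $s<t$. Each such program uses $O(n^2p_{\max})$ arithmetic operations. □

When $n$ and $p_{\max}$ are polynomial in $m$, this running time is $2^{O(m^2\log^2m)}|I|^{O(1)}$. Under ETH, Theorem 3 excludes $2^{o(m^2\log m)}|I|^{O(1)}$.

## 6. Conclusion

Carrying the budget forward destroys the symmetry between weights and profits that the knapsack problem enjoys. The exponent of MPR in the budget is linear in the number of periods, whereas under ETH its exponent in the profits, or in $1/\varepsilon$, is at least quadratic. The quadratic bound is tight for unsplittable flow on a short path. For MPR, a factor $\log(nm)$ separates it from Theorem 5. We do not know whether this factor can be removed. Doing so would give a fully polynomial approximation scheme for every fixed number of periods, with an exponent of optimal order under ETH.
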